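# The Price of Weighting in Non-Convex Federated Learning: Near-Optimal Communication for Every Weight Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning minimizes the worst mixture of $M$ client losses over a convex set $\Lambda$ of weights. We determine how its upload cost depends on $\Lambda$ when the losses are smooth and non-convex. The cost is governed by one packing number, which we call the turnover $\Upsilon(\Lambda)$. In high dimension $d$ and at high accuracy, an $\varepsilon$-stationary point takes $d\,\Upsilon(\Lambda)L\Delta/\varepsilon^2$ uploaded bits, up to factors polylogarithmic in $M$. A single algorithm attains this bound for all $\Lambda$. The lower bound allows arbitrary compression and holds for every $\Lambda$ whose turnover exceeds a polylogarithmic threshold. For weights capped at $a/M$, the turnover is of order $\min\{\sqrt{aM},M^{2/3}\}$.

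## 1 Introduction

Training a model across many devices is often limited by how much they can upload. The standard objective is the average of the local losses,

$$\min_{\theta\in\mathbb R^d}\ \frac1M\sum_{i=1}^M f_i(\theta).\tag{1}$$

For this problem compression is provably effective, even without convexity. `MARINA` (Gorbunov et al., 2021) and `DASHA` (Tyurin & Richtárik, 2022) make the progress of one gradient step while sending the equivalent of $\sqrt M$ gradients instead of $M$.

On heterogeneous data, a small average loss can hide poor performance on some clients. The agnostic formulation (Mohri et al., 2019) therefore selects the weights during training:

$$\min_{\theta\in\mathbb R^d}\Big[F(\theta)=\max_{\pi\in\Lambda}f_\pi(\theta)\Big],\qquad f_\pi=\sum_{i=1}^M\pi_if_i.\tag{2}$$

Here $\Lambda$ is a nonempty closed convex subset of the probability simplex.

Our starting point is `ADI` (Anonymous, 2026), which combines (2) with compression. It exploits the fact that the weights can be updated from loss values, which are cheap to send. It also treats $\Lambda$ as a design parameter, and its rate improves under a cap $\pi_i\le a/M$. However, the smoothness term in its bit bound does not decrease with compression. Its non-convex analysis needs a Minty-type condition, and its authors point out that the analysis of `DASHA` is hard to transfer to (2). This leads to the following question.

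*For a given weight set, how much communication can compression save on non-convex losses?*

## 2 Our contribution

- We introduce the turnover $\Upsilon(\Lambda)$ and show that, up to logarithms, it is the number of vectors that must be uploaded per step of progress (Corollary 1). No symmetry of $\Lambda$ is assumed.
- We give one algorithm that attains this cost for every $\Lambda$ (Theorem 1). It needs no convexity, Minty condition, Lipschitz bound or similarity between clients.
- We prove a lower bound in bits for each individual $\Lambda$ (Theorem 2). It allows arbitrary encoders, adaptive client selection and local steps.
- We compute the turnover of the standard weight sets (Proposition 1). Up to logarithms, the rate of `DASHA` survives under a constant cap and for $\chi^2$ balls of constant radius. It is unattainable for total variation and Kullback–Leibler balls of constant radius.

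## 3 Related works

### 3.1 Weighting methods

Apart from `ADI`, the closest work is by Bai et al. (2026). They study non-convex agnostic learning on the full simplex, with stochastic oracles and bidirectional compression. Compression saves a factor $\sqrt{\log M}$ in their bound. We use exact oracles and count only uploads, and obtain a saving polynomial in $M$ for every $\Lambda$. For convex losses, Lan & Zhang (2022) give methods with an optimal number of uncompressed rounds.

### 3.2 Methods for saddle point problems

The prox-linear method (Drusvyatskiy & Paquette, 2019) solves (2) in $O(L\Delta/\varepsilon^2)$ steps, each using all $M$ gradients. Our outer step is a trust-region version of it. Recent oracle lower bounds cover weakly convex functions (Li & Pan, 2026), nonconvex–concave problems (Wu et al., 2026), and averages of smooth functions (Peng et al., 2026). They count oracle calls rather than bits, and they do not describe the dependence on a given $\Lambda$. Like much of that literature, we use a randomly rotated chain (Carmon et al., 2020).

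### 3.3 Compression methods

Sending gradient differences goes back to `DIANA` (Mishchenko et al., 2024). We organize the differences at dyadic time scales, in the spirit of nested variance reduction (Zhou et al., 2018) and tree aggregation (Dwork et al., 2010). Lemma 2 is a matrix Chernoff argument (Ahlswede & Winter, 2002) related to online row sampling (Cohen et al., 2016). Lemma 3 is the classical Rademacher–Menshov decomposition.

The compression lower bounds of He et al. (2023) concern convex instances of (1), linear-span algorithms and a worst-case compressor. To allow arbitrary messages we use the product structure of transcripts, as in distributed estimation (Zhang et al., 2013).

## 4 Setup

Let $M\ge2$, $\ell=\log_2(2M)$ and $T=L\Delta/\varepsilon^2\ge1$.

**Assumption 1.** *Every $f_i$ has an $L$-Lipschitz gradient.*

**Assumption 2.** *We have $F(0)-\inf F\le\Delta$. In addition, $|f_i(0)|\le\Delta$ and $\|\nabla f_i(0)\|^2\le2L\Delta$ for all $i$.*

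Nonnegative smooth losses with $f_i(0)\le\Delta$ satisfy Assumption 2. Its second part serves only to make messages finite.

We use the standard criterion based on the Moreau envelope (Davis & Drusvyatskiy, 2019):

$$\mathbb E\|\nabla F_{1/(2L)}(\hat\theta)\|\le\varepsilon,\qquad F_{1/(2L)}(\theta)=\min_{\theta'}\{F(\theta')+L\|\theta'-\theta\|^2\}.\tag{3}$$

**Definition 1.** *A $(Q,R)$-protocol is a sequence of activations, followed by an output of the server. In an activation, the server chooses a client and sends it any message. The client may evaluate $(f_i,\nabla f_i)$ at points of its choice, and then returns one bit. Memory, computation and shared randomness are unlimited.*

*Whatever the oracle answers, each client makes at most $Q$ evaluations in total, and all query points and the output have norm at most $R$. The cost is the number of activations.*

A long message is a sequence of activations, so Definition 1 covers every compressor with a finite encoding. Loss reports are charged too. As in the analysis of `ADI`, messages from the server are free.

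**Definition 2.** *A nonempty set $S$ of clients is $h$-heavy if some $\pi\in\Lambda$ satisfies $\pi_i\ge h/\sqrt{|S|}$ for all $i\in S$. The turnover of $\Lambda$ is*

$$\Upsilon(\Lambda)=\max\Big\{\frac{|S_1|+\dots+|S_m|}{k}:\ k\in\mathbb N,\ m\le k,\ S_1,\dots,S_m\text{ disjoint and }\tfrac1k\text{-heavy}\Big\}.$$

The intuition is as follows. Steps have length about $\varepsilon/L$, so a gradient stored $k$ steps ago may be wrong by $k\varepsilon$. Orthogonal errors of this size on a $\frac1k$-heavy set shift the weighted gradient by at least $\varepsilon$. That set must then upload again. During $k$ steps, the weights can visit $k$ such sets.

## 5 Algorithms and theoretical analysis

### 5.1 Description of the algorithm

Replacing $f_i(\theta)$ by $L\varepsilon^{-2}f_i(\varepsilon\theta/L)$, we assume $L=\varepsilon=1$ and $\Delta=T$. Set

$$r=\tfrac1{26},\qquad N=\lceil T/r^2\rceil,\qquad\delta=10^{-3}\ell^{-4}.$$

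Let $K$ and $b$ be the least powers of two with $K\ge M$ and $b\ge K^2/\delta$. The method has three components.

**Subspace.** At step $t$, client $i$ holds a rounded gradient $g_i^t$. These vectors are the rows of a matrix $g^t$. The server keeps the span $V$ of the vectors uploaded since the last reset and broadcasts those vectors. Every client returns their inner products with $g_i^t$. The server thus knows $P_Vg_i^t$ for all $i$, where $P_V$ is the orthogonal projector onto $V$.

**Blocks.** Suppose $K\nmid t$, and let $k$ be the largest power of two dividing $t$. Step $t$ opens a block of size $k$ with rows $D_i=g_i^t-g_i^{t-k}$. The block is live during steps $t,\dots,t+k-1$. By binary expansion, at every step

$$g^t=g^{K\lfloor t/K\rfloor}+\sum_{\text{live blocks}}D.\tag{4}$$

**Classes.** In each block, every client belongs to one class $p\in\{1/K,2/K,4/K,\dots,1\}$. On entering class $p$, the client uploads $D_i$ with probability $p$, using a fresh coin. An uploaded vector is added to $V$ at once, and entries are processed one at a time. In a block of size $k$, class $p<1$ has the threshold $h=\delta\sqrt p/k$.

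**Algorithm 1.** Start from $\theta^0=0$. For $t=0,\dots,N-1$:

1. Each client rounds $f_i(\theta^t)$ to the nearest $\phi_i\in r^2\mathbb Z$ and sends it. It rounds $\nabla f_i(\theta^t)$ to the nearest $g_i^t\in(r/\sqrt d)\mathbb Z^d$.
2. If $K\mid t$, all clients upload $g_i^t$, encoded as $g_i^t-g_i^{t-K}$ when $t>0$, and $V$ is reset to the span of the $g_i^t$. Otherwise a block is opened and all clients enter its class $1/K$.
3. Each class $p<1$ of each live block gets its own counters $x=0\in\mathbb R^M$ and $\nu=0$.
4. For $j=1,\dots,b$:
   - (a) Put $P_j=P_V$ and choose $\pi^j\in\arg\max_{\pi\in\Lambda}\{\langle\pi,\phi\rangle-r\|P_j(g^t)^\top\pi\|\}$.
   - (b) In each of these classes, add $\pi_i^j/b$ to $x_i$ for every current member $i$.
   - (c) In each of these classes, find the largest $n\ge1$ such that $n$ members have $x_i\ge h/\sqrt{\nu+n}$. If there is such an $n$, promote the $n$ members with the largest counters to class $2p$, and add $n$ to $\nu$.
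5. Set $\theta^{t+1}=\theta^t+u$, where $u$ minimizes $\max_{\pi\in\Lambda}\langle\pi,\phi+g^tu\rangle$ over $u\in V$ with $\|u\|\le r$.

Output $\hat\theta$ chosen uniformly from $\theta^0,\dots,\theta^{N-1}$.

Since the step lies in $V$, its linear effect on every loss is known up to rounding. The remaining risk is that $V$ misses a descent direction. Line 4(c) controls this risk. The clients it promotes from a class during one step form a heavy set, which ties the cost to the turnover.

### 5.2 Convergence guarantees in the non-convex setting

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\Lambda$ and $d$, Algorithm 1 is an $(O(T),O(\Delta/\varepsilon))$-protocol that satisfies (3). In expectation it uploads $M+O(\Upsilon(\Lambda)T\ell^5)$ vectors, and its total cost in bits is*

$$O\big(d\,\Upsilon(\Lambda)\,T\ell^6+dM\log(2T)+M^3T\log(2dT)\big).$$

The last term pays for the scalar reports. The algorithm does not need to know $\Upsilon(\Lambda)$. The proof is in Appendix C.1.

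### 5.3 Lower bound for arbitrary compression

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\Upsilon(\Lambda)\ge C\ell^2$ and $T\ge CM^2$, and fix any $Q$ and $R$. For all sufficiently large $d$, every $(Q,R)$-protocol that guarantees (3) under Assumptions 1 and 2 has, on some instance, expected cost at least*

$$c\,d\,\Upsilon(\Lambda)\,T/\ell^6.$$

Some condition on the turnover is necessary. If $\Lambda$ puts all weight on one client, that client can solve the problem alone.

The hard instance is built in Appendix C.2. A term shared by all clients steers the maximizing weights through a prescribed sequence of points of $\Lambda$. At each point, progress requires a vector correlated with a sum of private vectors held by one heavy set. Producing it costs nearly $d$ bits per member, on average. Smoothness permits the private vectors to be replaced after about $k$ steps.

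**Corollary 1.** *In the setting of Theorem 2, let $Q$ and $R$ be at least as large as in Theorem 1. For all sufficiently large $d$, the optimal worst-case expected cost is*

$$d\,\Upsilon(\Lambda)\,\frac{L\Delta}{\varepsilon^2},$$

*up to a factor $O(\log^6M)$ in either direction.*

Indeed, for $T\ge CM^2$ and large $d$, the first term of Theorem 1 dominates the other two.

### 5.4 Guarantees for particular weight sets

Write $\pi_{(n)}$ for the $n$-th largest entry of $\pi$.

**Proposition 1.**

*(i) For a single vector, $\frac12\max_nn^{3/2}\pi_{(n)}\le\Upsilon(\{\pi\})\le\max_nn^{3/2}\pi_{(n)}$.*

*(ii) For every $\Lambda$, we have $\frac16\le\Upsilon(\Lambda)\le\min\{\sqrt{vM},M^{2/3}\}$, where $v=\sum_i\max_{\pi\in\Lambda}\pi_i$.*

*(iii) Let $\Lambda$ be permutation invariant, and let $\mu(n)$ be the largest mass it can place on $n$ clients. Then $\Psi/4\le\Upsilon(\Lambda)\le\Psi$, where $\Psi=\max_n\min\{n,M\mu(n)/\sqrt n\}$.*

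The table lists consequences. Balls are centered at the uniform vector, $1\le a\le M$, and $0\le\rho\le1$.

| Weight set | Order of the turnover |
|---|---|
| Uniform weights, problem (1) | $\sqrt M$ |
| Capped simplex, $\pi_i\le a/M$ | $\min\{\sqrt{aM},M^{2/3}\}$ |
| $\chi^2$ ball of radius $a-1$ | $\min\{\sqrt{aM},M^{2/3}\}$ |
| Total variation ball of radius $\rho$ | $\sqrt M+(\rho M)^{2/3}$ |
| Kullback–Leibler ball of radius $\rho$ | $\sqrt M+(\rho M)^{2/3}$, up to a factor $\ell^{2/3}$ |

Thus the cap used in `ADI` costs a factor $\sqrt a$ relative to (1) until $a=M^{1/3}$. Raising it further is free. For a polytope, $v$ is at most the number of vertices, so a bounded number of target mixtures has turnover $O(\sqrt M)$.

## 6 Discussion

The turnover gives the upload cost of a weighting scheme before any losses are specified. The proof of Theorem 1 also adapts to the weights that actually occur. If the averages $\frac1b\sum_j\pi^j$ always lie in a set $\Lambda'\subseteq\Lambda$, then $\Upsilon(\Lambda')$ can replace $\Upsilon(\Lambda)$. This is relevant to the experiments with `ADI`, in which the weights settle after an initial phase.

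The results assume exact local oracles and free broadcasts. Algorithm 1 is designed for upload volume, and it uses many rounds and substantial server computation. The lower bound requires high dimension and black-box access to the local losses. We have not optimized the logarithmic factors.

## A General inequalities and notation

Matrix norms are spectral, and $x_-=\max\{-x,0\}$. The letters $c,C$ denote positive absolute constants. We use the bound $\sum_{n\le M}1/n\le\ell$ and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices.

Under Assumption 1, the minimizer $\theta^+$ in (3) is unique. Its optimality condition and Danskin's formula give

$$\nabla F_{1/(2L)}(\theta)=2L(\theta-\theta^+)=\nabla f_\pi(\theta^+)\quad\text{for some }\pi\in\Lambda\text{ with }f_\pi(\theta^+)=F(\theta^+).\tag{5}$$

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $\psi'\le2$.

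## B Auxiliary lemmas

Lemmas 1–3 serve the upper bound, and Lemmas 4–6 serve the lower bound.

**Lemma 1.** *Let $L=1$ and $\mathcal G(\theta)=\min_{\pi\in\Lambda}\{F(\theta)-f_\pi(\theta)+r\|\nabla f_\pi(\theta)\|\}$. Then $\|\nabla F_{1/2}(\theta)\|\le2r+4\mathcal G(\theta)/r$.*

*Proof.* Let $s=\|\theta^+-\theta\|$. For every $\pi\in\Lambda$,

$$F(\theta)\ge F(\theta^+)+s^2\ge f_\pi(\theta)-s\|\nabla f_\pi(\theta)\|+s^2/2.$$

If $s\ge r$, this gives $s^2/2\le(s/r)\mathcal G(\theta)$. Hence $s\le r+2\mathcal G(\theta)/r$ in all cases. Apply (5). □

**Lemma 2.** *Vectors $a_1,\dots,a_M\in\mathbb R^d$ of norm at most $1$ are chosen adaptively. After $a_n$ is chosen, a fresh coin $\zeta_n\sim\mathrm{Bern}(p)$ is tossed. Suppose the vectors with $\zeta_n=1$ are pairwise orthogonal. Then $\mathbb E\|\sum_na_na_n^\top\|\le5\ell/p$.*

*Proof.* Let $Y=\sum_n(p/2-\zeta_n)a_na_n^\top$. For $s\in[0,1]$ we have $1-e^{-s}\ge s/2$, so

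$$\mathbb Ee^{(p/2-\zeta_n)s}=e^{ps/2}\big(1-p(1-e^{-s})\big)\le1.$$

Thus the exponential of each summand of $Y$ has conditional mean at most $I$. Repeated use of Golden–Thompson gives $\mathbb E\operatorname{tr}e^Y\le d$. Also $\mathbb E\operatorname{tr}Y\ge-M/2$.

Let $\lambda$ be the largest eigenvalue of $Y$. The function $e^x-1-x$ is nonnegative and at least $e^x/2-1$. Therefore

$$\mathbb Ee^\lambda/2-1\le\mathbb E\operatorname{tr}(e^Y-I-Y)\le M/2,$$

and $\mathbb E\lambda\le\ln(M+2)$ by Jensen's inequality. Orthogonality gives $\sum_n\zeta_na_na_n^\top\preceq I$. Hence $\frac p2\sum_na_na_n^\top\preceq(\lambda+1)I$. Finally, $2+2\ln(M+2)\le5\ell$. □

**Lemma 3.** *Let $b$ be a power of two, and let $P_1,\dots,P_b$ project onto increasing subspaces. For any matrix $E$ and nonnegative vectors $x^1,\dots,x^b$,*

$$\Big\|\sum_j(I-P_j)E^\top x^j\Big\|\le\log_2(2b)\,\|E\|\,\Big\|\sum_jx^j\Big\|.$$

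*Proof.* Put $P_{b+1}=I$ and $\Pi_j=P_{j+1}-P_j$. These projectors have mutually orthogonal ranges. The vector on the left equals $\sum_{j\le j'}\Pi_{j'}E^\top x^j$.

Split the pairs $j\le j'$ into $\log_2(2b)$ families of rectangles $\mathcal I\times\mathcal I'$. One family is the diagonal. Each other family consists of the products (left half) × (right half) of the dyadic intervals of one length.

Within a family the sets $\mathcal I$ are disjoint, and so are the sets $\mathcal I'$. The contribution of a family therefore has squared norm at most

$$\|E\|^2\sum_{\mathcal I}\Big\|\sum_{j\in\mathcal I}x^j\Big\|^2\le\|E\|^2\Big\|\sum_jx^j\Big\|^2,$$

where the last step uses nonnegativity. Sum the norms over the families. □

**Lemma 4.** *Let $n$ parties hold independent uniform vectors $e_i\in\{\pm1/\sqrt{d'}\}^{d'}$, and put $\bar e=n^{-1/2}\sum_ie_i$. They run a deterministic blackboard protocol of at most $B$ bits. Let $z_1,\dots,z_Z$ have norm at most $1$, each being a function of the transcript and at most one input. Then*

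$$\mathbb E\max_{l\le Z}\langle z_l,\bar e\rangle^2\le\frac{12B}{nd'}+\frac3n+\frac{C(n+Z)}{\sqrt{d'}}.$$

*Proof.* Given the transcript $X$, the inputs are independent, and $e_i$ is uniform on a set of some density $\mu_i$. The product of the $\mu_i$ is the probability of $X$. Thus $\mathbb E\sum_i\ln(1/\mu_i)$ is the entropy of $X$, which is at most $B$.

Let $m_i=\mathbb E[e_i\mid X]$ and $\Sigma=\operatorname{Cov}(\bar e\mid X)$, so that $\operatorname{tr}\Sigma\le1$. Put $s=\lceil\sqrt{d'}\rceil$. Let $P$ project onto the span of $m_1,\dots,m_n$ and the top $s$ eigenvectors of $\Sigma$.

For a fixed projector $P'$ and a standard Gaussian vector $g$,

$$\mathbb Ee^{d'\|P'e_i\|^2/4}=\mathbb Ee^{\sqrt{d'/2}\,\langle P'g,e_i\rangle}\le\mathbb Ee^{\|P'g\|^2/4}=2^{\operatorname{rank}(P')/2}.$$

Conditioning on a set of density $\mu_i$ and using Jensen's inequality gives

$$\mathbb E[\|Pe_i\|^2\mid X]\le\frac4{d'}\big(s+n+\ln(1/\mu_i)\big).$$

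For $i\ne i'$, conditional independence gives $\mathbb E\langle Pe_i,Pe_{i'}\rangle=\mathbb E\langle m_i,m_{i'}\rangle=\mathbb E\langle e_i,e_{i'}\rangle=0$. Hence

$$\mathbb E\|P\bar e\|^2\le\frac{4(s+n)}{d'}+\frac{4B}{nd'}.$$

Suppose $z_l$ is determined by $X$ and $e_i$. Then $|\langle z_l,\bar e\rangle|\le\|P\bar e\|+n^{-1/2}+|Y_l|$, where

$$Y_l=n^{-1/2}\sum_{i'\ne i}\langle(I-P)z_l,e_{i'}\rangle.$$

Given $X$ and $e_i$, the variable $Y_l$ has mean zero and variance at most $\|(I-P)\Sigma(I-P)\|\le1/s$. So $\mathbb E\max_lY_l^2\le Z/s$. Square the three-term bound and take expectations. □

**Lemma 5.** *For every $n$ there is a smooth map $A$ from $\mathbb R^n$ to the probability simplex in $\mathbb R^n$ with the following properties.*

*(a) For every direction $v$, $\sum_j|\partial_vA_j|\le C\|v\|$ and $\sum_j|\partial_v^2A_j|\le C\|v\|^2$.*

*(b) $A(x)$ depends on $x_j$ only through $\psi(x_j)$. If $j<n$ and $x_j\le1$, then $A_{j+1}(x)=0$.*

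*(c) If $x_{j'}\ge2$ for $j'<j$ and $x_{j'}\le1$ for $j'\ge j$, then $A_j(x)=1$.*

*Proof.* Put $\vartheta_0=\pi/2$, $\vartheta_n=0$, and $\vartheta_j=\frac\pi2\psi(x_j)$ for $0<j<n$. Define

$$\alpha_j=\sin\vartheta_{j-1}\cos\vartheta_j,\qquad A_j=\alpha_j^2/\|\alpha\|^2.$$

Since $\alpha_j^2\ge\sin^2\vartheta_{j-1}-\sin^2\vartheta_j$, we have $\|\alpha\|\ge1$. Properties (b) and (c) follow from the definition.

Each $\alpha_j$ depends on at most two adjacent coordinates. Thus $\|\partial_v\alpha\|\le C\|v\|$ and $\|\partial^2_v\alpha\|\le C\|v\|^2$. Because $\|\alpha\|\ge1$, the unit vector $\alpha/\|\alpha\|$ obeys bounds of the same form. Differentiating its squared coordinates and using Cauchy–Schwarz gives (a). □

The weights that make one set heavy may be much larger on another. The next lemma removes this interference at a logarithmic price.

**Lemma 6.** *Let $\tau=1/(200\sqrt\ell)$ and $\Upsilon=\Upsilon(\Lambda)\ge C\ell^2$. There are integers $m\le k\le M/\Upsilon$, a number $0<\kappa\le2k$, vectors $\pi^1,\dots,\pi^m\in\Lambda$, and disjoint sets $S_1,\dots,S_m$ with union $U$, such that the restrictions $q^s=\kappa\,\pi^s|_U$ satisfy*

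$$\|q^s\|\le1,\qquad q_i^s\ge\frac{100\tau}{\sqrt{|S_s|}}\ \ (i\in S_s),\qquad|S_s|\ge\frac{100}{\tau^2},\qquad|U|\ge\frac{k\Upsilon}{2\ell}.$$

*Proof.* Take a packing $(S_s^0)$ that attains $\Upsilon$, with parameter $k$ and witnesses $\pi^s$. Its total size is $k\Upsilon\le M$.

Start with a pool of all clients and run phases $n=1,\dots,\lceil\log_2(2k)\rceil$. There are at most $\ell$ phases. In phase $n$, put $h=2^{-n}$. For each $s$ in turn, remove from the pool a largest set $S$ on which $\pi_i^s\ge h/\sqrt{|S|}$, if there is one.

By maximality, the $l$-th largest entry of $\pi^s$ left in the pool is then below $h/\sqrt l$, for every $l$. So at the start of the phase with threshold $h$, every $\pi^s$ has norm at most $2h\sqrt\ell$ on the pool. For the first phase this holds trivially.

In the last phase $h\le1/(2k)$. Hence at most a quarter of each $S_s^0$ remains at the end. Some phase therefore removes at least $3k\Upsilon/(4\ell)$ clients, and its threshold satisfies $h\ge1/(4k)$.

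Keep the sets of that phase that have size at least $100/\tau^2$. This discards at most $100k/\tau^2\le k\Upsilon/(4\ell)$ clients. Renumber the remaining sets and take $\kappa=1/(2h\sqrt\ell)$. □

## C Missing proofs

### C.1 Analysis of Algorithm 1

*Proof of Theorem 1.* Fix a step $t$, write $g=g^t$, and define

$$\bar\pi=\frac1b\sum_j\pi^j\in\Lambda,\qquad\mathcal E=\frac1b\sum_j(I-P_j)g^\top\pi^j.$$

**Descent.** The subspace only grows during line 4. By the minimax theorem, the optimal value in line 5 is at most $\langle\pi^j,\phi\rangle-r\|P_jg^\top\pi^j\|$ for every $j$. Averaging over $j$ and using the triangle inequality bounds it by

$$\langle\bar\pi,\phi\rangle-r\|g^\top\bar\pi\|+r\|\mathcal E\|.$$

Rounding changes each loss by at most $r^2$ and each gradient by at most $r/2$. Together with smoothness, this gives

$$F(\theta^{t+1})\le F(\theta^t)-\mathcal G(\theta^t)+4r^2+r\|\mathcal E\|.\tag{6}$$

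**Counters.** Fix a live block of size $k$ and a class $p<1$, with threshold $h$. After line 4(c), maximality implies that the $n$-th largest counter among the current members is below $h/\sqrt{\nu+n}$, for all $n$. New members have counter zero, so they preserve this property. Line 4(b) raises each counter by at most $1/b\le h/\sqrt M$.

At the end of the step, list the promoted clients in order of promotion, followed by the remaining members. Order each promoted batch, and the remainder, by decreasing counter. The $n$-th client in this list has counter at most $2h/\sqrt n$. Hence

$$\|x\|\le2h\sqrt\ell.\tag{7}$$

Let $S$ be the set promoted from this class during the step. Every $i\in S$ satisfies $\bar\pi_i\ge x_i\ge h/\sqrt{|S|}$. Thus

$$S\text{ is empty or }h\text{-heavy}.\tag{8}$$

**Error.** For the same block and class, let $E_i=(I-P_V)D_i$, with $V$ taken just before client $i$ tosses its entry coin. Put $E_i=0$ if $i$ never enters the class. We have $\|E_i\|\le\|D_i\|\le kr+r\le2kr$.

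If the coin succeeds, then $E_i$ lies in $V$ afterwards. It is therefore orthogonal to the rows of later entrants, since no reset occurs while the block is live. Lemma 2, applied in order of entry and padded with zero vectors, gives

$$\mathbb E\|E\|\le2kr\sqrt{5\ell/p}.\tag{9}$$

Split $\mathcal E$ by blocks using (4), and then by the class of each client at iteration $j$. The first term of (4) and the clients in class $1$ contribute nothing, because their rows lie in $V$.

For a member of class $p$ at iteration $j$, we have $(I-P_j)D_i=(I-P_j)E_i$. The class therefore contributes $\sum_j(I-P_j)E^\top x^j$, where $x^j\ge0$ is the increment in line 4(b). There are at most $\ell^2$ pairs of a live block and a class. Lemma 3, (7) and (9) yield

$$\mathbb E\|\mathcal E\|\le9\delta r\ell^3\log_2(2b)\le r,$$

where we used $\log_2(2b)\le18\ell$.

Summing (6) over $t$ gives $\mathbb E\mathcal G(\hat\theta)\le T/N+5r^2\le6r^2$. By Lemma 1, $\mathbb E\|\nabla F_{1/2}(\hat\theta)\|\le26r=1$. This is (3).

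**Uploads.** A block of size $k$ lives for at most $k$ steps. The sets promoted from its class $p$ in different steps are disjoint, and $\lceil1/h\rceil\ge k$. By (8) and Definition 2, their total size is at most

$$\Upsilon\lceil1/h\rceil\le\frac{2\Upsilon k}{\delta\sqrt p}.$$

Each promoted client uploads with probability $2p$. The initial entries cause $M/K\le1$ uploads in expectation. Since $\sum_{p<1}\sqrt p<5/2$, the block causes at most $1+10\Upsilon k/\delta$ expected uploads.

At most $N/k$ blocks of size $k$ are opened, and there are at most $\ell$ sizes. The resets after step $0$ take at most $N$ uploads. As $\Upsilon\ge1/6$ by Proposition 1, the expected total is $M+O(\Upsilon T\ell^5)$.

**Bits.** A point of $(r/\sqrt d)\mathbb Z^d$ with norm at most $s$ corresponds to an integer vector of $\ell_1$ norm at most $ds/r$. There are at most $(2e(1+s/r))^d$ such vectors. Thus each of the first $M$ uploads takes $O(d\log(2T))$ bits, and each later upload takes $O(d\ell)$ bits.

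All iterates and gradients have norm $O(T)$, and all losses are $O(T^2)$ in absolute value. The inner products are integer multiples of $r^2/d$. Hence every scalar can be sent exactly with $O(\log(2dT))$ bits. At most $MK$ distinct vectors are uploaded between resets, so a step needs $O(M^3)$ scalars.

Finally, each client makes $N$ oracle calls. In the original units, the iterates have norm at most $Nr\varepsilon/L=O(\Delta/\varepsilon)$. □

### C.2 Analysis of the hard instance

Take $\tau,k,m,\kappa,S_s,U,q^s$ from Lemma 6. In this subsection $N$ is a number of stages, chosen below. Put

$$\lambda=\tau^4/10,\qquad\eta=\lambda/20,\qquad W=C_1/\lambda,\qquad d'=\lfloor(d-M)/2\rfloor,$$

where $C_1$ is a large absolute constant.

There are $J=Nm$ links $j=(t,s)$, with stage $t\le N$ and group $s\le m$. We number them in lexicographic order. The last link of each stage has length $W_j=kW$, and every other link has length $W_j=W$.

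**Random data.** Draw a uniform orthonormal family $o_1,\dots,o_J\in\mathbb R^{d'}$. Independently, draw uniform vectors $e_{t,i}\in\{\pm1/\sqrt{d'}\}^{d'}$ for $t\le N$ and $i\in U$. Let $E_t$ have rows $e_{t,i}$, and put

$$\bar e_{(t,s)}=|S_s|^{-1/2}\sum_{i\in S_s}e_{t,i}.$$

Let $\mathcal A$ be the event that $\|E_tE_t^\top-I\|\le\tau$ for all $t$. Its probability tends to $1$ as $d\to\infty$. On $\mathcal A$ we have $\|E_t\|\le2$ and $\|\bar e_j\|\le2$.

**Losses.** Write $\theta=(w,z,y)\in\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R^U$, ignoring leftover coordinates. Let $\xi_j=\langle o_j,w\rangle$ and $\xi_{J+1}=0$. Use Lemma 5 to define

$$(A_j)_{j\le J}=A\big((\xi_j/W_j)_{j\le J}\big),\qquad(\hat A_t)_{t\le N}=A\big((\xi_{(t,m)}/(kW))_{t\le N}\big).$$

These select the current link and the current stage. Set

$$\bar q=\sum_{j=(t,s)}A_jq^s,\qquad E=\sum_t\hat A_tE_t,\qquad\tilde z=\big(1-\psi(\|z\|/k)\big)z,$$

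$$\beta_j(z)=\psi\Big(\frac{\langle\bar e_j,z\rangle}{\tau\sqrt{\tau^2+\|z\|^2}}\Big),\qquad\varphi_j(x)=\int_0^x\psi(2u)\Big(1-\psi\Big(\frac u{2W_j}\Big)\Big)du.$$

Note that $0\le\varphi_j\le4W_j$, that $\varphi_j=0$ on $(-\infty,\frac12]$, and that $\varphi_j'=1$ on $[1,2W_j]$. Let $H(v)=\|v\|^2/2$ for $\|v\|\le2$, and $H(v)=2\|v\|-2$ otherwise. The losses are

$$f_i(\theta)=\lambda\,\Gamma(\theta)+H(y-\bar q)+\tfrac12\|z\|^2+\mathbf 1_{i\in U}\,\kappa\,(y-\tau E\tilde z)_i,$$

where

$$\Gamma=\sum_{j=1}^J\Big[\tfrac12(\xi_j+\tfrac12)_-^2-\varphi_j(\xi_j)-\big(\psi(\xi_{j+1})+A_j\beta_j(z)\big)(1+\tanh\xi_j)\Big].$$

**Lemma 7.** *On $\mathcal A$, every $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Moreover, $|f_i(0)|\le1$, $\|\nabla f_i(0)\|\le5k$, and $F(0)-\inf F\le CkN$.*

*Proof.* Without the $\beta_j$ terms, $\Gamma$ is $C^1$, and its Hessian in $\xi$ is almost everywhere tridiagonal with bounded entries. We have $\|\nabla\beta_j\|\le4/\tau^2$ and $\|\nabla^2\beta_j\|\le C/\tau^4$. By Lemma 5(a), the $\beta_j$ terms together have Hessian norm at most $C/\tau^4$, which the factor $\lambda$ cancels.

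The function $H$ has a bounded Lipschitz gradient, and $\bar q$ has bounded first and second derivatives. So $H(y-\bar q)$ is $C$-smooth.

A row of $E$ and its first two derivatives are bounded by $1$, $C/k$ and $C/k^2$. For $\tilde z$ the corresponding bounds are $2k$, $5$ and $C/k$. Hence the last term of $f_i$ has Hessian norm at most $C\kappa/k\le C$.

The bounds at $0$ follow by substitution. For the gap, use $F\ge f_{\pi^1}$ together with

$$\Gamma\ge-16kWN,\qquad H(y-\bar q)+\langle q^1,y\rangle\ge-3,\qquad\tfrac12\|z\|^2-\tau\langle q^1,E\tilde z\rangle\ge-1,$$

and recall that $\lambda W=C_1$. □

**Lemma 8.** *On $\mathcal A$, let $\xi_J\le2$, and let $\pi\in\Lambda$ satisfy $f_\pi(\theta)=F(\theta)$. Then $\|\nabla f_\pi(\theta)\|>\eta$.*

*Proof.* Suppose $\|\nabla f_\pi(\theta)\|\le\eta$, and put $q=\kappa\,\pi|_U$.

*Step 1: the position of $z$.* The $y$-gradient gives $\|q+\nabla H(y-\bar q)\|\le\eta$. In particular, $\|q\|\le3$.

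The $z$-gradient of $\lambda\Gamma$ has norm at most $8\lambda/\tau^2$, and $8\lambda/\tau^2+\eta\le\tau^2$. The Jacobian of $\tilde z$ has norm at most $5$. So the $z$-gradient gives $\|z\|\le30\tau+\tau^2<1$. Therefore $\tilde z=z$ near $\theta$, and

$$\|z-\tau E^\top q\|\le\tau^2,\qquad\|z\|\le7\tau.\tag{10}$$

*Step 2: the weights follow their target.* By convexity, $\bar q=\kappa\,\pi'|_U$ for some $\pi'\in\Lambda$. The inequality $f_\pi(\theta)\ge f_{\pi'}(\theta)$ gives

$$\langle q-\bar q,y\rangle\ge\tau\langle q-\bar q,Ez\rangle\ge-14\tau^2\|q-\bar q\|.\tag{11}$$

Suppose $y=\bar q+\rho u$ with $\|u\|=1$ and $\rho>2$. Put $v=\bar q+2u$. Then $1\le\|v\|\le3$, $\langle v,u\rangle\ge1$, and $\|q-\bar q+v\|\le\eta$. Since $y=v+(\rho-2)u$,

$$\langle q-\bar q,y\rangle\le-1+3\eta+(\rho-2)(-1+\eta)\le-\tfrac12.$$

This contradicts (11), whose right side is at least $-56\tau^2$.

Hence $\|y-\bar q\|\le2$, and the $y$-gradient gives $\|y+q-\bar q\|\le\eta$. Substituting into (11),

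$$\|q-\bar q\|\le\eta+14\tau^2\le\tau.\tag{12}$$

*Step 3: one link is selected.* Differentiate $f_\pi$ along $o_j$. By Lemma 5(a), $\|q\|\le3$ and $\|z\|\le1$, the terms in which the derivative falls on $A$ or $\hat A$ total at most $C/W$ in absolute value. For large $C_1$ this is at most $\lambda/20$.

The other terms equal $-\lambda$ times

$$(\xi_j+\tfrac12)_-+\varphi_j'(\xi_j)+\frac{\psi(\xi_{j+1})+A_j\beta_j}{\cosh^2\xi_j}+\mathbf 1_{j>1}\,\psi'(\xi_j)(1+\tanh\xi_{j-1}).$$

All four summands are nonnegative, so each is at most $1/10$. The first two show that either $|\xi_j|<1$ or $\xi_j>2W_j$. If $|\xi_j|<1$, the third gives $\psi(\xi_{j+1})+A_j\beta_j<1/4$. In that case $\xi_{j+1}<2$, and hence $|\xi_{j+1}|<1$.

Let $j=(t,s)$ be the first link with $|\xi_j|<1$. It exists because $\xi_J\le2$. By Lemma 5(c), $A_j=\hat A_t=1$. Thus $\bar q=q^s$, $E=E_t$ and $\beta_j(z)<1/4$.

*Step 4: contradiction.* Let $\sigma=\mathbf 1_{S_s}/\sqrt{|S_s|}$. Then $\bar e_j=E_t^\top\sigma$ and $\langle\sigma,q^s\rangle\ge100\tau$. By (10), (12) and the event $\mathcal A$,

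$$\langle\bar e_j,z\rangle\ge\tau\sigma^\top E_tE_t^\top q-2\tau^2\ge\tau(100\tau-\tau-3\tau)-2\tau^2=94\tau^2.$$

On the other hand, $\tau\sqrt{\tau^2+\|z\|^2}\le8\tau^2$. So $\beta_j(z)=1$, contradicting Step 3. □

*Proof of Theorem 2.*

**Scaling.** Replace $f_i(\theta)$ by $(L\mu^2/L_0)f_i(\theta/\mu)$, where $\mu=2L_0\varepsilon/(\eta L)$. The losses become $L$-smooth, and the gradient level $\eta$ becomes $2\varepsilon$.

Take $N=\lfloor c\eta^2T/k\rfloor$ with $c$ small. We have $\eta=\Theta(\ell^{-2})$, $k\le M/(C\ell^2)$ and $T\ge CM^2$. It follows that $N\ge1$ and $T\ge50k^2/\eta^2$. By Lemma 7, Assumptions 1 and 2 hold on $\mathcal A$.

From now on we work in the unscaled units and rescale $R$ accordingly. Call an output *successful* if its envelope gradient has norm at most $\eta$. By Markov's inequality, this has probability at least $1/2$ on every instance in $\mathcal A$. By (5) and Lemma 8, a successful output has $\xi_J>1/2$.

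**An ideal run.** Say that a point *hits* link $j$ if $\langle\bar e_j,z\rangle>\tau\sqrt{\tau^2+\|z\|^2}$. Let $f_i^{(j)}$ be $f_i$ with $\xi_{j'}$ and $\beta_{j'}$ replaced by zero for all $j'\ge j$. For $j=(t,s)$, Lemma 5(b) shows that the only random data in $f_i^{(j)}$ are

- the vectors $o_{j'}$ and $\bar e_{j'}$ with $j'<j$, and
- the client's own vectors $e_{t',i}$ with $t'\le t$.

Consider a point with $|\xi_{j'}|\le1/2$ for all $j'\ge j$. There, $f_i$ and $f_i^{(j+1)}$ have the same value and gradient. If the point does not hit link $j$, then $\beta_j$ and $\nabla\beta_j$ vanish, so $f_i^{(j)}$ has that value and gradient too.

Define an *ideal run* with a pointer $j$, initially $1$. When a query hits the link at the pointer, increase the pointer by one. Then answer the query using $f_i^{(j)}$ for the current $j$. A pointer equal to $J+1$ stays there.

A query made at pointer $j$ is determined by $o_1,\dots,o_{j-1}$, the vectors $e_{t,i}$, and the protocol's randomness. Given these data, each $o_{j'}$ with $j'\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d'-J$. Hence $\mathbb E\xi_{j'}^2\le R^2/(d'-J)$. The same holds for the output.

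So, except with probability at most $4(MQ+1)JR^2/(d'-J)$, every query and the output satisfy $|\xi_{j'}|\le1/2$ for all $j'$ at or beyond the pointer. On this event the real and ideal runs coincide, by induction, and success forces the pointer to reach $J+1$. For large $d$, the event

$$\mathcal S=\{\mathcal A\text{ holds, the two runs coincide, and the pointer reaches }J+1\}$$

therefore has probability at least $0.4$.

**The cost of one link.** Fix $j=(t,s)$. Put $n=|S_s|$ and $B_j=\lfloor\tau^2nd'/1000\rfloor$. Charge an activation to $j$ if its client belongs to $S_s$ and the activation ends with the pointer in stage $t$. No activation is charged to two links.

Modify the ideal run so that the pointer cannot pass $j$, and stop it once $B_j$ activations have been charged to $j$. Let $\mathcal B_j$ be the event that some query of this modified run hits link $j$.

Condition on all randomness except $(e_{t,i})_{i\in S_s}$. We do not condition on $\mathcal A$. The modified run is then fixed until the pointer enters stage $t$. After that, $e_{t,i}$ appears only in the answers given to client $i$. The tests that move the pointer involve only fixed vectors, so the querying client can evaluate them.

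The clients of $S_s$ can therefore simulate the modified run on a blackboard. In each charged activation, the client writes the number of pointer moves in unary, followed by its bit. The actions of the server and of all other clients are determined by the blackboard. The transcript has at most $2B_j+J$ bits. Each of the at most $MQ$ queries depends on the transcript and at most one input.

Apply Lemma 4 to the vectors $z/\sqrt{\tau^2+\|z\|^2}$ of these queries, padding each client's list with zeros. Since $n\ge100/\tau^2$, Markov's inequality gives, for large $d$,

$$\Pr(\mathcal B_j)\le\frac1{\tau^2}\Big(\frac{12(2B_j+J)}{nd'}+\frac3n+\frac{C(n+MQ)}{\sqrt{d'}}\Big)\le0.1.$$

Outside $\mathcal B_j$, the ideal and modified runs agree until the modified run stops. Hence on $\mathcal S\setminus\mathcal B_j$, at least $B_j$ activations are charged to $j$.

**Summation.** Adding over the links and using Lemma 6,

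$$\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal A}]\ge0.3\sum_jB_j\ge c\,d\,\tau^2N|U|\ge c\,d\cdot\frac1\ell\cdot\frac T{k\ell^4}\cdot\frac{k\Upsilon}\ell=\frac{c\,d\,\Upsilon T}{\ell^6}.$$

Some instance in $\mathcal A$ has at least this expected cost. □

### C.3 Analysis of particular weight sets

*Proof of Proposition 1.* Consider any packing in Definition 2, with parameter $k$ and total size $Z\le M$.

(i) Every client in the packing has $\pi_i\ge1/(k\sqrt Z)$. Thus $Z/k\le Z^{3/2}\pi_{(Z)}$. Conversely, if $\pi_{(n)}>0$, use the top $n$ clients as a single set, with $k=\lceil1/(\sqrt n\,\pi_{(n)})\rceil\le2/(\sqrt n\,\pi_{(n)})$.

(ii) The turnover is monotone in $\Lambda$. So the lower bound follows from (i), $\sum_n\pi_{(n)}=1$ and $\sum_nn^{-3/2}<3$.

A witness puts mass at least $\sqrt{|S_s|}/k$ on $S_s$. Hence $\sqrt{|S_s|}\le k$ and $\sum_s\sqrt{|S_s|}\le kv$. These give $Z\le k^3$ and $Z\le k^2v$. Therefore $Z/k\le\min\{Z^{2/3},\sqrt{vZ}\}$.

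(iii) If the largest set has size $n$, then $\mu(n)\ge\sqrt n/k$. So $Z/k\le\min\{n,M/k\}\le\Psi$.

Conversely, averaging over permutations shows that every set of size $n$ is $(\mu(n)/\sqrt n)$-heavy. Take $k=\lceil\sqrt n/\mu(n)\rceil\le2\sqrt n/\mu(n)$ and pack $\min\{k,\lfloor M/n\rfloor\}$ such sets. This gives $\Upsilon\ge\min\{n,M\mu(n)/(4\sqrt n)\}$. □

The table follows from part (iii).

- For the capped simplex and the $\chi^2$ ball $\{M\|\pi\|^2\le a\}$, we have $\min\{1,an/M\}\le\mu(n)\le\min\{1,\sqrt{an/M}\}$. The upper estimate gives $\Psi\le\min\{\sqrt{aM},M^{2/3}\}$. The choice $n=\lceil\max\{M/a,M^{2/3}\}\rceil$ attains this order. Uniform weights are the case $a=1$.
- For the total variation ball, $\mu(n)=\min\{1,n/M+\rho\}$, so $\Psi\le\sqrt M+(\rho M)^{2/3}$. This order is attained at $n=M$ or at $n=\lceil(\rho M)^{2/3}\rceil$.
- For the Kullback–Leibler ball, the Donsker–Varadhan inequality gives $\mu(n)\le\rho+2n/M$. Mixing the uniform vector with a point mass of weight $\rho/\ell$ gives $\mu(n)\ge\max\{n/M,\rho/\ell\}$. The calculation for total variation then applies.
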